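# ON THE NUMBER OF SWITCHES IN ε-OPTIMAL POLICIES FOR CONTINUOUS TIME MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

Consider a continuous time Markov decision chain with $N$ states, compact action sets and continuous data. We show that one policy, changing its decision rule at most $CN^C\varepsilon^{-1}\log^2(2/\varepsilon)$ times, is optimal for all durations at once to within $\varepsilon$ times the a priori bound on the total reward. The constant $C$ is absolute, so the count does not involve the transition rates, the number of actions or the duration. Its dependence on $\varepsilon$ is best possible apart from the logarithms. If the maximal reward stays within $B$ of a linear trend whose slope is the same in every state, the error can be made $\varepsilon B$ for all durations. For finite action sets and unequal slopes this remains true with an extra factor, polynomial in the number of decision rules, and some such factor is necessary.

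## 1. Introduction

Miller [8] proved that a continuous time decision chain with finitely many states and actions has a piecewise constant optimal policy. His theorem does not bound the number of pieces as the duration grows. Lembersky [7] showed that a loss of $\varepsilon$, uniformly in the duration, buys a finite description: one stationary rule can be used until the remaining time falls to some $t(\varepsilon)$. From then on his policy is the exactly optimal one. Both $t(\varepsilon)$ and the number of pieces in this final segment depend on the numerical data of the chain.

We ask how much nonstationarity is really needed. The answer is that the number of states and the relative accuracy alone bound it, polynomially in the first and almost linearly in the reciprocal of the second. This holds even when the chain has arbitrarily many widely separated time scales.

The quantitative results known to us depend on the duration or on the rates. For reachability within a fixed time $T$, measured in mean times between jumps, Fearnley, Rabe, Schewe and Zhang [3] construct $\varepsilon$-optimal policies from about $T(T/\varepsilon)^{1/k}$ intervals, each further subdivided, where $k$ is the order of their scheme. Zhong [13] studies the cost of changing actions only on a time grid. In discrete time, the geometric convergence rate of Schweitzer and Federgruen [11] and the multichain Bellman error bounds of Lee and Ryu [6] contain constants that depend on the chain. Closer in spirit are the memory bounds of Chatterjee and Ibsen-Jensen [1] and the horizon-free comparisons of stationary and nonstationary policies by Zhang, Ji and Du [12]. These also concern discrete time, where our Theorem 1 is false (Section 6).

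The difficulty is that the errors made on infinitely many time scales must not accumulate. We isolate a bounded number of critical scales and, between them, build policies from maxima of affine subsolutions of the optimality equation. The separation of scales for a single chain is the familiar one of Freidlin and Wentzell [4]. The iteration in Lemma 2 follows De Giorgi's pattern. Section 4 borrows two devices from ergodic theory: the block decomposition of Katznelson and Weiss [5] and Hopf's maximal lemma.

### 1.1. The decision processes

The states are $1,\dots,N$. The action set $A_i$ of state $i$ is a compact metric space, possibly finite. The reward rates $r(i,a)$ and transition rates $q(j\mid i,a)$ are continuous in $a$. A *decision rule* $f\in F=\prod_iA_i$ determines a reward vector $r(f)$ and a generator $Q(f)$.

Inequalities and maxima of vectors are componentwise, $|\cdot|$ is the maximum norm, and a scalar added to a vector is added to each component. Put $\bar r=\max_f|r(f)|$ and
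$$H(x)=\max_{f\in F}\,[r(f)+Q(f)x].$$
A rule attaining this maximum in every component is *greedy* at $x$.

As in [7], time means time remaining. A *policy* is a measurable map $\pi:[0,\infty)\to F$. Its total expected reward $V^t(\pi,x)$, for duration $t$ and terminal reward $x$, solves $V'=r(\pi(t))+Q(\pi(t))V$ with $V^0=x$. The maximal reward $\Phi_tx$ is the solution of $Z'=H(Z)$, $Z(0)=x$, and a measurable greedy selection attains it [8, 9]. We call $Z$ the *trajectory* from $x$.

The actual terminal reward is $v$, and $V(t)=\Phi_tv$. The *loss* of $\pi$ at $t$ is $|V(t)-V^t(\pi,v)|$. A policy has at most $q$ *switches* if it is constant on each of $q+1$ intervals partitioning $[0,\infty)$. Such a policy is initially stationary in the sense of [7].

### 1.2. Statement of results

Let $0<\varepsilon<1$. The letter $C$ denotes an absolute constant.

**Theorem 1.** *Suppose that $B=\sup_{t\ge0}|V(t)-v-tU|$ is finite for some vector $U$.*

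(i) *If the components of $U$ are equal, there is a policy with at most $CN^C\varepsilon^{-1}\log^2(2/\varepsilon)$ switches whose loss is at most $\varepsilon B$ for every $t\ge0$.*

(ii) *If $F$ is finite, the same holds for any $U$ with at most $CN^C|F|^2\varepsilon^{-1}\log^2(2|F|/\varepsilon)$ switches.*

When $F$ is finite, such a $U$ always exists [7, Lemma 3]. Part (i) applies whenever $H(y)$ is a constant vector for some $y$, and then $B\le2|v-y|$. In particular it covers all problems with terminal rewards only, including time-bounded reachability. The next theorem needs no hypothesis on the growth of $V$.

**Theorem 2.** *Every chain as in Section 1.1 has a policy with at most $CN^C\varepsilon^{-1}\log^2(2/\varepsilon)$ switches whose loss is at most $\varepsilon(|v|+t\bar r)$ for every $t\ge0$.*

**Theorem 3.** (i) *For every $N\ge3$ and $\varepsilon$ there is a chain with finite action sets, $\bar r=0$, $|v|=1$ and $B\le1$, in which a loss of at most $\varepsilon$ for all $t$ requires at least $(N-2)(\varepsilon^{-1}-2)$ switches.*

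(ii) *For every $m\ge1$ there is a chain with two states and $m+1$ decision rules in which a loss of at most $B/7$ for all $t$ requires at least $m/7-1$ switches.*

## 2. Preliminaries

The letter $P$ stands for a positive quantity at most $CN^C$, not necessarily the same at each occurrence. Accuracy is governed by a parameter $M=2^L\ge4$, assumed to exceed finitely many such quantities. No $P$ depends on $M$.

Three normalizations will be used. We may scale all rewards by a positive number, or add a constant to all reward rates. We may also *translate by $y$*, replacing $r(f)$ by $r(f)+Q(f)y$ and $x$ by $x-y$. Translation subtracts $y$ from the value of every policy.

The map $\Phi_t$ is a supremum of affine maps with stochastic linear parts. It is therefore monotone, convex and nonexpansive, and it commutes with adding constants. Along a trajectory, $|Z'|$ is nonincreasing and $Z'$ is Lipschitz. Inequalities for $Z''$ are meant almost everywhere. If $H(x)\ge0$, a rule greedy at $x$ shows that $\Phi_tx\ge x$; hence $Z$ is nondecreasing and $H(Z)\ge0$. Finally, if $b=\theta a+(1-\theta)c$ with $0\le\theta\le1$, then
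$$\max_i\,[Z(b+t)-\theta Z(a+t)-(1-\theta)Z(c+t)]_i\quad\text{is nonincreasing in }t.\tag{1}$$

A *plan* with $q$ pieces is a right continuous function $\ell:[a,b)\to\mathbb R^N$ with the following properties. Its domain is divided into $q$ intervals. On each of them $\ell$ is affine and
$$\ell'\le r(f)+Q(f)\ell\tag{2}$$
for a single rule $f$. All jumps of $\ell$ are $\le0$. By comparison, a policy that uses these rules and has value at least $\ell(a)$ at time $a$ has value at least $\ell(t)$ throughout.

Plans may be lowered by constants and shifted in time. A plan for rewards $r+\kappa$ becomes a plan for $r$ on subtracting $\kappa(t-a)$.

A plan *tracks* $Z$ on $[a,b)$ *with error* $e$ if $\ell(a)\le Z(a)$ and $\ell\ge Z-e$. Tracking plans on consecutive intervals can be joined by lowering each by the sum of the earlier errors. Thus errors add, as do the losses of policies on consecutive intervals.

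**Lemma 1.** *The maximum of $m$ plans on an interval, having $q$ pieces in all, is a plan with at most $Nmq$ pieces. It suffices that at each time, in each component, one of the functions attaining the maximum satisfies that component of* (2).

*Proof.* On each interval of the common refinement, each component of the maximum has at most $m-1$ kinks. Between kinks, use in state $i$ the action of a function that is maximal in component $i$. Raising its other components to the maximum preserves component $i$ of (2), because off-diagonal rates are nonnegative. ∎

The next lemma bounds the curvature of a trajectory without reference to the rates.

**Lemma 2.** *There is a constant $K=CN^{16}\ge1$ with the following property. If a trajectory satisfies $|Z(s)-y-su|\le E$ for $t/2\le s\le2t$ and some vectors $y,u$, then*
$$Z''\ge-KE/t^2\ \text{ on }[3t/4,\infty),\qquad |Z'(t)-u|\le KE/t .$$

*Proof.* We may suppose $E>0$. The function $W(s)=Z(s)-y-su$ satisfies (1). Hence a bound $W''\ge-n$ on any interval persists at all later times. Put $T=2\cdot10^4N^8$. We claim that, within $[t/2,2t]$, the bound $W''\ge-n$ improves to $W''\ge-n/2$ after time $T\sqrt{E/n}$.

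After rescaling, $|W|\le1$ and $W''\ge-1$ on $[0,T]$. For $1/4\le a\le1/2$, let $g_{i,a}$ be the difference between $W_i(s)+as^2/2$ and its greatest convex minorant on $[0,T]$. Equivalently, $g_{i,a}(s)$ is the largest excess of that function over one of its chords at $s$. So $g_{i,a}\le2$, and $g_{i,a}$ is nonincreasing in $a$.

Call the components of $\{g_{i,a}>0\}$ *gaps*. The minorant is affine on each gap. At the midpoint of a gap of length $\lambda$ we have $0<g_{i,a}\le2-a\lambda^2/8$, so $\lambda\le8$. Also $g_{i,a}\le\lambda^2/8$ on the gap, since $g_{i,a}''\ge-1$ there. Only chords of length at most $8$ matter, so (1) shows that $\psi_a=\max_ig_{i,a}$ is nonincreasing on $[8,T-8]$.

We next show that, for times and parameters in these ranges,
$$\psi_a(s)\le\delta\quad\text{implies}\quad\psi_{a+b}\bigl(s+65N^8\sqrt\delta/b\bigr)\le\delta/2.\tag{3}$$
Put $a_k=a+kb/N$ for $k=0,\dots,N$. Let $I$ be an interval of length $\sqrt\delta$ on which $\psi_{a+b}>\delta/2$. At each point of $I$, two of the $N+1$ maxima, say $\psi_{a_k}$ and $\psi_{a_l}$ with $k<l$, are attained at the same $i$. The point lies in a gap of $g_{i,a_l}$ longer than $2\sqrt\delta$, and for given $i,l$ at most two such gaps meet $I$.

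So one choice of $i,k,l$ and gap serves on a set of measure at least $\sqrt\delta/(2N^3)$. Both minorants are affine on that gap. On this set, therefore, $\psi_{a_l}-\psi_{a_k}$ agrees with a quadratic whose leading coefficient is at least $b/(2N)$. A quadratic with leading coefficient $c>0$ oscillates by at least $cz^2/4$ on a set of measure $z$. As all the $\psi$'s are nonincreasing, $\sum_k\psi_{a_k}$ falls by at least $b\delta/(32N^7)$ across $I$. This sum is at most $2N\delta$ at $s$, so at most $64N^8/b$ such intervals can follow $s$ in succession. This proves (3).

Start at $s=8$, $a=1/4$, and apply (3) with $\delta=2^{1-m}$ and $b=2^{-m/4}/32$ for $m=0,1,\dots$. The $b$'s sum to less than $1/4$ and the waiting times to less than $19000N^8$. Hence $\psi_{1/2}=0$ on an interval, which proves the claim.

Let $K=100T^2$. Since $Z'$ is Lipschitz, $W''\ge-2^kKE/t^2$ for some $k$. Starting at $t/2$, the $k$ halvings take total time at most $t/4$. This gives the first assertion. The second follows from it by Taylor's inequality at $t$ with steps $\pm t/4$. ∎

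We call an interval $[t,2t)$ a *block*.

**Lemma 3.** *Let $Z$ be the trajectory from $x$, let $t>0$, and let $q\ge1$ be an integer.*

(i) *If $Z''\ge-\omega/t$ on $[3t/4,\infty)$ and $|Z'(2t)-Z'(t)|\le\omega$, then a plan with $q$ pieces tracks $Z$ on $[t,2t)$ with error $3N\omega t/q$.*

(ii) *If $E=\max_{t/4\le s\le t}|Z(s)-Z(t)|$, then a plan with $q$ pieces and slopes at least $-P|H(x)|$ tracks $Z$ on $[t,2t)$ with error $PE/q$.*

*Proof.* Put $h=t/q$ and $n=\omega/t$. At a grid point $s=t+kh$, let $w=Z'(s)$ and let $f$ be greedy at $Z(s)$. The function $Z'-r(f)-Q(f)Z$ is nonnegative and vanishes at $s$. Its left difference quotients at $s$ give $Q(f)w\ge-n$. Thus
$$\ell(s+\tau)=Z(s)+\tau(w-nh),\qquad 0\le\tau<h,$$
satisfies (2). On this piece, $Z-\ell$ is at most the nonnegative vector $h[Z'(s+h)-Z'(s)+2nh]$. Summing over components and pieces proves (i).

For (ii), apply Lemma 2 at $t/2$ with $u=0$. Since $|Z'|$ is nonincreasing, (i) applies with $\omega=4KE/t\le4K|H(x)|$. ∎

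For a fixed rule, which we suppress from the notation, define
$$R_h=(I-hQ)^{-1}=\frac1h\int_0^\infty e^{-s/h}e^{sQ}\,ds,\qquad J_hx=R_h(x+hr).$$
The matrix $R_h$ is stochastic and has a limit $R_\infty$, with $QR_\infty=0$. We have
$$hQR_h=R_h-I,\qquad J_hx-x=hR_h(r+Qx)=h(r+QJ_hx).\tag{4}$$

**Lemma 4.** (i) *$R_h(i,j)\le R_h(j,j)$, and $R_h(j,j)$ is nonincreasing in $h$.*

(ii) *Each rule has at most $N$ positive "break points" with the following property. Suppose that $0<M^2\alpha<\beta\le\infty$ and that $(\alpha,\beta)$ contains no break point. Put $h_1=M\alpha$ and $h_2=\beta/M$. Then the entries of $R_{h_1}-R_{h_2}$ have absolute value at most $P/M$. If also $\beta<\infty$, $r\le0$ and $|\beta R_\beta r|\le3$, then $|h_1R_{h_1}r-h_2R_{h_2}r|\le P/M$.*

*Proof.* If $\tau$ is the hitting time of $j$, then $R_h(i,j)=\mathbb E_i[e^{-\tau/h}]R_h(j,j)$. Consequently
$$1/R_h(j,j)=1+\sum_{i\ne j}Q_{ji}\,\mathbb E_i[h(1-e^{-\tau/h})],$$
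which is nondecreasing in $h$. This proves (i).

By the matrix forest theorem [2], $c(h)=\det(I-hQ)=\sum c_lh^l$ and the entries of the adjugate of $I-hQ$ are polynomials with nonnegative coefficients. The break points are the values of $h$ at which the index of the largest term of $c$ changes. Let $c_kh^k$ be largest on $(\alpha,\beta)$.

Each entry of $R_h$ has the form $b(h)/c(h)$, where $b(h)=\sum b_lh^l$ has nonnegative coefficients, and is at most $3$ on $(\alpha,\beta)$. The same holds for the entries of $-hR_hr$ in the second case, since these increase with $h$. Thus $b(h)\le3(N+1)c_kh^k$ on the interval. Use this at $\alpha$ for the terms with $l<k$ and at $\beta$ for those with $l>k$; the latter vanish if $\beta=\infty$. For $h_1\le h\le h_2$ we obtain
$$0\le \frac{b(h)}{c_kh^k}-\frac{b_k}{c_k}\le\frac{6(N+1)}M ,$$
and likewise with $c$ in place of $b$. Hence $b(h)/c(h)$ is within $P/M$ of $b_k/c_k$. ∎

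## 3. Proof of Theorem 1

We first treat increasing trajectories. For these, past errors can be erased by starting again from the initial vector.

**Lemma 5.** *Suppose $H(x)\ge0$ and $|\Phi_Tx-x|\le1$. Then a plan with $PML$ pieces and slopes at least $-P|H(x)|$ tracks the trajectory $Z$ from $x$ on $[0,T)$ with error $P/M$.*

*Proof.* Let $0<h\le T$. The optimality equation $y=x+hH(y)$ of a problem with discount rate $1/h$ has a solution $y$, and $y\ge J_hx$ for every rule. Taking a rule greedy at $x$ and using (4), we get $y\ge x$. Put $D=|y-x|$.

For $\theta>0$, consider
$$g(\tau)=y-\theta-(\theta/h)(T_0-\tau),\qquad0\le\tau<T_0,$$
with $T_0$ so large that $g(0)\le x$. Wherever $g_i>x_i$ we have $H_i(y)=(y_i-x_i)/h\ge\theta/h=g_i'$. So $g$ satisfies (2) in those components, with a rule greedy at $y$. By Lemma 1, $\max(x,g)$ is a plan leading from $x$ to at least $y-\theta$.

If $D>0$, the choice $\theta=D/2$, $T_0=h$ gives $Z(h)\ge y-D/2$. Hence $D\le2$. It follows that
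$$Z(h/M)\le\Phi_{h/M}\,y\le y+(h/M)|H(y)|\le y+2/M.$$
Now choose $\theta=2/M$ and $T_0=Mh$. We obtain a *restart*: a plan with $P$ pieces and nonnegative slopes which leads from $x$ to at least $Z(h/M)-4/M$ in time $Mh$.

Divide $(0,T)$ into *epochs* $[a,Ma)$, where $a=T/M,\,T/M^2,\dots$. Let $z(t)=\sum_i(Z_i(t)-x_i)$. Call an epoch *active* if $\lfloor Mz(Ma)\rfloor>\lfloor Mz(a)\rfloor$. At most $NM$ epochs are active, and $Z$ increases by at most $1/M$ over any run of inactive ones.

For an active epoch $[a,Ma)$, let $a'$ be the start of the next active epoch, or $T$ if there is none. Define a plan $\ell^a$ on $[a/M,a')$ in three stages.

1. On $[a/M,2a/M)$, use the restart with $h=a/M^2$. It reaches at least $Z(a/M^3)-4/M$.

2. Track $Z$ on the $4L$ blocks $[t,2t)$ that make up $[a/M^3,Ma)$. Use Lemma 3(ii) with $q=1+\lfloor LME_t\rfloor$, where $E_t=|Z(t)-Z(t/4)|$. The total error is $P/M$. Lower this plan by $4/M$, delay it by $d=2a/M-a/M^3$, and use it on $[2a/M,Ma)$.

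3. On $[Ma,a')$, use the constant $Z(Ma-d)$ lowered by the error so far. This is a plan because $H(Z)\ge0$.

By Lemma 2, $|Z'|\le2K/a$ after time $a/2$. So the delay costs at most $4K/M$ after time $a$, and $\ell^a\ge Z-P/M$ on $[a,a')$.

At each time, take the maximum of $x$ and of those $\ell^a$ which are then defined. There are at most two of the latter. Each enters with the value $x$, so no upward jump occurs. The result is a plan tracking $Z$ with error $P/M$.

Each block $[2^{-j-1}T,2^{-j}T)$ is used by at most four epochs, and the sum of $E_t$ over all blocks is at most $2N$. The $\ell^a$ therefore have $PML$ pieces in all, and by Lemma 1 so does the maximum. The bound on the slopes is inherited from Lemma 3. ∎

We now show that, away from a few time scales, every bounded trajectory is nearly an increasing one.

**Lemma 6.** *Suppose $|\Phi_tx-x|\le1$ for $0\le t\le T$. Then a plan with $PML^2$ pieces and slopes at least $-P|H(x)|$ tracks the trajectory $Z$ from $x$ on $[0,T)$ with error $P/M$.*

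*Proof.* On the $L$ blocks of $[T/M,T)$ use Lemma 3(ii) with $q=LM$. For the rest, put $Y=Z(T)$. By Lemma 2, $|H(Y)|\le\min(|H(x)|,2K/T)$. Replace each $r(f)$ by $r(f)-H(Y)$. Before time $T/M$ this changes trajectories by at most $2K/M$. Plans can be converted back at the same cost, with a change of at most $|H(x)|$ in slope.

After translating by $Y$ and renaming $T/M$ as $T$, we may therefore assume
$$H(0)=0,\qquad |x|\le1 .$$
Then $r(f)\le0$ for all $f$, trajectories starting in the unit ball stay there, and $|Z'(t)|\le K/t$. Put $\sigma=|H(x)|$.

For a state $j$, a rule and a time $h$, consider the condition
$$R_h(j,j)\ge\frac1{2N},\qquad|hR_hr|\le3.\tag{5}$$
If (5) holds at $h$, it holds at all smaller times, by Lemma 4(i) and $r\le0$. Choose $t_0\in(0,T)$ so small that (5) always holds at $t_0$ and $2\sigma t_0\le1/M$. On $[0,t_0)$ use the plan $x-\sigma t$.

Let $T_j$ be the largest $h\le T$ at which some rule satisfies (5), and let $f^j$ be such a rule. These exist by compactness. The *critical times* are $t_0$, $T$, the $T_j$, and the break points of the $f^j$ in $[t_0,T]$. There are at most $4N^2$ of them.

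For consecutive critical times $\alpha<\beta$ with $\beta>M^4\alpha$, we shall track $Z$ on $[M^2\alpha,\beta/M^2)$ with $PML$ pieces and error $P/M$. What remains of $[t_0,T)$ consists of $PL$ blocks or initial parts of blocks. Lemma 3(ii) with $q=LM$ then completes the proof.

Fix such $\alpha,\beta$ and put
$$h_1=M\alpha,\qquad h_2=\beta/M,\qquad z=Z(M^2\alpha),\qquad\kappa=5/h_2 .$$
Note that $h_1|H(z)|\le K/M\le1$. The set of vectors $y\le z$ with $H(y)\ge-\kappa$ contains the constant $-1$, is closed, and is stable under maxima. Let $y$ be its greatest element. We claim that
$$|z-y|\le P/M.\tag{6}$$

First let $j$ be a state with $T_j\ge\beta$, and work with the rule $f^j$. Put $y^j=J_{h_2}z$. By (4) and (5), $r+Qy^j\ge-\kappa$. By Lemma 4, $|y^j-J_{h_1}z|\le P/M$, and by (4), $J_{h_1}z\le z+K/M$. So $y^j-\delta\le z$ for some $0\le\delta\le P/M$, and hence $y^j-\delta\le y$. Moreover
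$$R_{h_1}(z-y^j)=J_{h_1}z-y^j-h_1R_{h_1}(r+Qy^j)\le P/M .$$
The vector $z-y^j+\delta$ is nonnegative and $R_{h_1}(j,j)\ge1/(2N)$. Its $j$th component is thus at most $P/M$, and so is $z_j-y_j$.

Every other state has $T_j\le\alpha$. For these states, work with a rule greedy at $z$ and put $d=z-y$. If $d_i>0$, then $H_i(y)=-\kappa$, since otherwise $y_i$ could be raised. In that case $(Qd)_i\ge H_i(z)-H_i(y)\ge-|H(z)|$. If $d_i=0$, then $(Qd)_i\ge0$. By (4),
$$d\le R_{h_1}d+K/M .$$
Also $h_1R_{h_1}r=h_1R_{h_1}H(z)-(R_{h_1}-I)z$ has norm at most $3$. So for $T_j\le\alpha<h_1$ the first inequality in (5) must fail, and $R_{h_1}(i,j)<1/(2N)$ for all $i$. These states carry at most half of each row of $R_{h_1}$. Hence $|d|\le|d|/2+P/M$, which is (6).

Put $\kappa'=\min(\kappa,\sigma)$. If $\kappa\ge\sigma$, then $y=z$. In all cases $H_i(y)\le H_i(z)$ where $d_i=0$. It follows that $0\le H(y)+\kappa'\le2\sigma$.

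With rewards $r+\kappa'$, the trajectory from $y$ is $\Phi_\tau y+\kappa'\tau$. It is nondecreasing and moves by at most $2+5/M$ in time $\beta/M^2$. Apply Lemma 5 to it, after scaling, and subtract $\kappa'\tau$. By (6), the resulting plan tracks $Z$ on $[M^2\alpha,\beta/M^2)$ as required. ∎

*Proof of Theorem 1.* If $B=0$, a rule greedy at $v+U$ is greedy along the whole line $V(t)$, and so is optimal. Otherwise scale and translate so that $B=1$ and $v=0$.

(i) Subtracting a constant from the reward rates, we may take $U=0$. By Lemma 2, $H(V(t))\to0$. So a limit point $Y$ of $V$ satisfies $H(Y)=0$. Choose $T$ with $|V(T)-Y|\le1/M$; this inequality persists at later times. Use Lemma 6 on $[0,T)$ and the constant plan $Y-1/M$ on $[T,\infty)$. The error is $P/M$, so it suffices to take $M$ of order $P/\varepsilon$.

(ii) Put $W(t)=V(t)-tU$ and $c(f)=-Q(f)U$. Dividing $r(f)+Q(f)V(t)\le V'(t)$ by $t$ and letting $t\to\infty$ gives $c(f)\ge0$. With $r_t(f)=r(f)-U-tc(f)$,
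$$W'=\max_f\,[r_t(f)+Q(f)W],\qquad|W|\le1,\qquad|W'(t)|\le K/t .$$
The value of any policy, less $tU$, satisfies the corresponding linear equation.

For each rule let $\varphi_f(h)=h^2|R_hc(f)|$. Since $\varphi_f(h)/h$ is nondecreasing, $\varphi_f$ takes the value $1$ at most once. By [7, Theorem 2], there is a time $t_1$ after which a single rule, started from $V(t_1)$, loses at most $1/M$. Choose $t_0\in(0,t_1)$ before which a single rule loses at most $1/M$. The critical times are now $t_0$, $t_1$, and the roots of the equations $\varphi_f=1$ between them.

Let $\alpha<\beta$ be consecutive critical times with $\beta>M^4\alpha$. Put $s=M\alpha$ and $t=\beta/M^3$. Let $Z$ be the trajectory for the fixed rewards $r_s$ with $Z(s)=W(s)$. Then $W\le Z$ after $s$. Let $t'\le t$ be the largest time such that $|Z-W(s)|\le4$ on $[s,t']$. Lemma 6 gives a plan for the rewards $r_s$ on $[s,t')$, with $PML^2$ pieces, error $P/M$ and slopes at least $-P/s$.

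For each rule $f$ of this plan there is a vector $z$, a value of the plan, with $|z|\le6$ and $r_s+Qz\ge-P/s$. On the other hand $r_\alpha+QW(\alpha)\le K/\alpha$. Subtracting,
$$(s-\alpha)c\le P/\alpha+Q(z-W(\alpha)).$$
Multiplying by $\alpha R_\alpha$ gives $\varphi_f(\alpha)\le P/(M-1)<1$. Therefore $\varphi_f(\beta)\le1$ and $\varphi_f(t)\le M^{-3}$.

Restoring the true rewards lowers the value of one piece by at most
$$t\left|\int_0^te^{\tau Q}c\,d\tau\right|\le3\varphi_f(t)\le3M^{-3}.$$
So the policy of the plan, started from $W(s)$, earns at least $Z-P/M$ on $[s,t']$. In particular $Z-1\le W\le Z$ there, which forces $t'=t$. The policy thus loses at most $P/M$ on $[s,t]$.

The rest of $[t_0,t_1)$ consists of $P|F|L$ blocks or initial parts of blocks. On a block starting at $\tau$, Lemma 2 allows us to apply Lemma 3(i) to $V$ with $\omega=2K/\tau$ and $q=LM$. In all we have $P|F|ML^2$ pieces and loss $P|F|/M$. Take $M$ of order $P|F|/\varepsilon$. ∎

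## 4. Proof of Theorem 2

In the next two lemmas $\bar r\le1$, $Z(t)=\Phi_t0$ and $\bar Z(t)=Z(t)/t$. Thus $|Z'|\le1$ and $|\bar Z|\le1$. For integers $k$, put $I_k=[2^k,2^{k+1}]$, and let $o_k$ be the largest oscillation of a component of $\bar Z$ on $I_k$. Convergence of such averages is known for arbitrary action sets [10]. We need a quantitative form.

**Lemma 7.** $\sum_ko_k\le P$.

*Proof.* Fix an integer $p\ge3$ and define
$$m_j(k)=\inf_{0<t\le2^k}\bar Z_j(t),\qquad\eta_k=\sum_j[m_j(k-p)-m_j(k+p+1)],$$
$$\gamma_k=\sum_{l\le k+p+1}\min(1,2^{l-k+p})\,o_l .$$
We show that for $b\in I_k$, $c\in I_{k+p}$ and every $i$,
$$\bar Z_i(b)-\bar Z_i(c)\le\eta_k+18K2^{-p}\gamma_k.\tag{7}$$

Put $u=\bar Z(c)$ and $W(t)=Z(t)-tu$. Adding up oscillations gives $|W|\le2^{1-p}b\gamma_k$ on $[0,2^{k-p}]$ and $|W|\le b\gamma_k$ on $[0,b]$. It also gives $|W(t)|\le t\gamma_k$ on $[3c/8,2c]$. Since $b\le c/4$ and $W(c)=0$, Lemma 2 yields $|W|\le2Kb\gamma_k$ on $[c-b,c]$.

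Run an optimal policy of duration $b$ from state $i$, and let $X_\tau$ be the state after time $\tau$ has elapsed. By Dynkin's formula, the accumulated reward plus $Z_{X_\tau}(s-\tau)$ is a supermartingale for $s=c$ and a martingale for $s=b$. Their difference is the vector $(c-b)u+W(c-\tau)-W(b-\tau)$ evaluated at $X_\tau$. So every stopping time $\xi\le b$ satisfies
$$\mathbb E\,u_{X_\xi}\le u_i+\frac{6Kb\gamma_k}{c-b}\le u_i+16K2^{-p}\gamma_k.\tag{8}$$

Let $\eta>\eta_k$. For each $j$ there is an $a_j\in(0,2^{k-p}]$ with $Z_j(a_j)\le a_j(u_j+\eta)$. Define $\xi_0=0$ and $\xi_{n+1}=\min(b,\xi_n+a_{X_{\xi_n}})$. Given the past, the expected reward between $\xi_n$ and $\xi_{n+1}$ is at most $(\xi_{n+1}-\xi_n)(u_{X_{\xi_n}}+\eta)$. The only exception is the last, truncated interval, which may yield an extra $2^{1-p}b\gamma_k$.

Let $\xi(\tau)$ be the last $\xi_n\le\tau$. It is a stopping time, because $\xi_{n+1}$ is known at time $\xi_n$. Summing over $n$,
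$$Z_i(b)\le b\eta+2^{1-p}b\gamma_k+\int_0^b\mathbb E\,u_{X_{\xi(\tau)}}\,d\tau .$$
Together with (8), this proves (7).

In (7), let $b$ maximize $\bar Z_i$ on $I_k$ and let $c$ minimize it on $I_{k+p}$. Sum over $k\le k_1$. The differences between the minima on $I_{k+p}$ and on $I_k$ telescope to at most $2p$. The sum $O=\sum_{k\le k_1}o_k$ is finite because $\bar Z$ is Lipschitz, and we get
$$O\le N\bigl[2p+2N(2p+1)+18K2^{-p}(2p+3)(O+2p+2)\bigr].$$
Choose $p$ of order $\log(2N)$ so that the coefficient of $O$ on the right is at most $1/2$, and let $k_1\to\infty$. ∎

Put $\omega_k=8K(o_{k-1}+o_k+o_{k+1})$, so that $\sum_k\omega_k\le P$. Apply Lemma 2 at the points of $I_k$, with $y=0$ and $u=\bar Z(2^k)$. It shows that Lemma 3(i) applies at $t=2^k$ with $\omega=\omega_k$, and that
$$|Z'-\bar Z|\le\omega_k\ \text{ on }I_k,\qquad\int_{I_k}|Z''|\le3N\omega_k.\tag{9}$$

**Lemma 8.** *For every integer $k_0$ there is a plan $\ell$ on $[2^{k_0},\infty)$ with $PML$ pieces such that $Z(t)-Pt/M\le\ell(t)\le Z(t)$.*

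*Proof.* It suffices to find such plans separately on consecutive intervals whose endpoints are powers of two. When these plans are joined, the accumulated errors are bounded by a geometric series. A single block $[2^k,2^{k+1})$ requires $1+\lfloor M\omega_k\rfloor$ pieces by Lemma 3(i). Hence any $PML$ blocks can be handled with $PML$ pieces in all.

Split the integers $k\ge k_0$ into $PM$ runs, each of which is a single index or satisfies $\sum\omega_k\le1/M$. Fix a run of the second kind, covering $[\alpha_0,\beta_0)$ with $\beta_0\le\infty$. We shall cover all but $PL$ of its blocks with $P$ pieces. Put $u=\bar Z(\alpha_0)$ and $\delta=15N/M$. On the run, $|\bar Z-u|\le1/M$ and $|Z'-u|\le2/M$.

Let $T_j\in[0,\infty]$ be the largest number for which some rule $f^j$ satisfies
$$(R_hr)_j\ge u_j-\delta\qquad\text{for all }0<h<T_j .$$
The maximum exists by compactness. The critical times are $\alpha_0$, $\beta_0$, and those $T_j$ and break points of the $f^j$ which lie between them. Let $\alpha<\beta$ be consecutive critical times with $\beta>M^4\alpha$. It is enough to construct the plan on $[M^2\alpha,\beta/M^2)$.

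We first find a set $G$ of states with $T_j\ge\beta$ that can be reached quickly. By (9), there is a $\tau_0\in(\alpha,4\alpha)$ at which $Z''$ exists and $|Z''(\tau_0)|\le n$, where $n=6N/(M\tau_0)$. Work with a rule $f$ greedy at $Z(\tau_0)$, and put $w=Z'(\tau_0)$ and $z=Z(\tau_0)-\tau_0w$. The function $Z'-r-QZ$ has a minimum at $\tau_0$, so $Qw=Z''(\tau_0)$. Thus
$$|Qw|\le n,\qquad|z|\le\tau_0/M,\qquad r+Qz\ge w-6N/M.\tag{10}$$

The vectors $y\ge z$ with $Qy\le1/M$ form a closed set which is stable under minima and contains the constant $\max_iz_i$. Let $z^*$ be its least element, and let $G=\{j:z^*_j=z_j\}$. Off $G$, minimality gives $Qz^*=1/M$. By Dynkin's formula, the vector $\phi$ of expected hitting times of $G$ satisfies $\phi\le2\tau_0$. It vanishes on $G$, and $Q\phi=-1$ off $G$.

For $j\in G$, (4) gives
$$h(R_hQz)_j=(R_hz-z)_j\le(R_hz^*-z^*)_j\le h/M .$$
For $h\le\tau_0$ we also have $R_hw\ge w-6N/M$. So (10) yields $(R_hr)_j\ge w_j-(12N+1)/M\ge u_j-\delta$. Hence $T_j\ge\tau_0>\alpha$, and therefore $T_j\ge\beta$.

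Put $h_1=M\alpha$ and $h_2=\beta/M$. For $j\in G$, using the rule $f^j$, define
$$\ell^j(t)=h_1R_{h_1}r+tR_{h_2}r,\qquad0\le t<\beta/M^2 .$$
By (4) and Lemma 4,
$$r+Q\ell^j=R_{h_1}r+(t/h_2)(R_{h_2}r-r)\ge(\ell^j)'-P/M .$$
Also $\ell^j_j(t)\ge-h_1+t(u_j-\delta)$. Using the rule $f$, define
$$\ell^0(t)=-h_1-2\phi+t(w-n\phi-2\delta).$$
Off $G$ we have $r+Q\ell^0=r+2+t(Qw+n)\ge1\ge(\ell^0)'$. For $j\in G$ we have $\ell^0_j\le\ell^j_j$.

By Lemma 1, the maximum of $\ell^0$ and the $\ell^j$ is a plan with $P$ pieces for the rewards $r+P/M$. Subtract $h_1+Pt/M$ to obtain a plan $\ell$ for $r$ with $\ell(0)\le0$. Then $\ell\le Z$. For $M^2\alpha\le t<\beta/M^2$, the formula for $\ell^0$ gives
$$\ell(t)\ge tu-2h_1-4\tau_0-Pt/M\ge Z(t)-Pt/M .\qquad∎$$

*Proof of Theorem 2.* If $\bar r=0$, apply Theorem 1(i) with $U=0$ and $B\le2|v|$. Otherwise scale so that $\bar r=1$.

If $v=0$, a rule greedy at $0$ loses $o(t)$ as $t\to0$. It therefore loses at most $t/M$ up to some time $2^{k_0}$. From then on use Lemma 8.

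If $v\ne0$, let $2^k\le|v|<2^{k+1}$ and proceed in three ranges.

1. Before time $2^k/M$, use a policy from Theorem 1(i) which loses at most $|v|/M$ when the reward rates are set to zero. Its true loss there is at most $3|v|/M$.

2. On the $2L$ blocks of $[2^k/M,2^kM)$, apply Lemma 3(ii) to $V$, with $q=LM$ and $E\le2(|v|+t)$.

3. After time $2^kM$ we have $|V(t)-Z(t)|\le|v|\le2t/M$, and Lemma 8 applies.

In each case the policy has $PML^2$ pieces and loses at most $P(|v|+t)/M$. Take $M$ of order $P/\varepsilon$. ∎

## 5. Proof of Theorem 3

(i) Let $m=\lceil1/\varepsilon\rceil-1$, so that $\varepsilon<1/m$, and let $\Lambda$ be large. There are two absorbing states, a goal and a sink. The only reward is a terminal reward $1$ at the goal. Each state $i\le N-2$ has actions $k=1,\dots,m$. With $p=(i-1)m+k$, action $k$ leaves $i$ at rate $\Lambda^{-p}$. It leads to the goal with probability $k/m$ and otherwise to the sink.

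Put $t_p=\Lambda^{p+1/2}$. Using action $k$ throughout shows that $V_i(t_p)\ge k/m-e^{-\sqrt\Lambda}$.

Suppose a policy does not use action $k$ in state $i$ during $[t_{p-1},t_p)$. Actions below $k$ cannot raise its value at $i$ above $(k-1)/m$. By time $t_p$, the other actions add at most $\Lambda^{-p}t_{p-1}+\Lambda^{-p-1}t_p=2\Lambda^{-1/2}$. For large $\Lambda$ the loss at $t_p$ then exceeds $\varepsilon$.

A policy with loss at most $\varepsilon$ therefore switches at least $m-1$ times in each of the $N-2$ disjoint intervals $(t_{(i-1)m},t_{im})$.

(ii) Let $v=0$, and let state 2 be absorbing with reward rate $-1$. In state 1, action $0$ has zero reward and zero transition rate. For $k=1,\dots,m$, action $k$ has reward rate $8^{-k}/m$ and leads to state 2 at rate $8^{-2k}/m$. While action $k$ is used, the value $x$ of state 1 satisfies
$$x'=\frac{8^{-k}}m\bigl(1-8^{-k}(t+x)\bigr).$$
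Over all time, each action can add at most $1/(2m)$ to the positive part of $x$. Hence $0\le V_1\le1/2$, $U=(0,-1)$ and $B\le1/2$.

Now use action $k$ on $[8^{k-1},8^k/2)$ for each $k$, and action $0$ elsewhere. This earns at least $\frac38\cdot\frac7{16}>\frac17$. A policy with loss at most $B/7\le1/14$ must therefore earn more than $1/14$, and so must use more than $m/7$ different actions. ∎

## 6. Remarks

Theorem 1 depends on continuous time. In discrete time, take a deterministic cycle on two states with terminal rewards $0$ and $1$, and a third state whose two actions enter the cycle at its two points. The correct action depends on the parity of the remaining time, and the wrong one loses $1$. No policy with finitely many switches has loss below $1$ for all durations.

We have not tried to make the exponent of $N$ small, and the value given by the proof is large. Theorem 3 leaves open whether $O(N/\varepsilon)$ switches always suffice in Theorems 1(i) and 2. It also leaves open whether $|F|$ in Theorem 1(ii) can be replaced by the total number of actions.
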